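# Fisher information lower bounds for log-concave and weakly log-concave sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that reaching small relative Fisher information (FI) takes polynomially many queries even for log-concave targets. Suppose that the target is $\beta$-log-smooth and that the initial Kullback–Leibler divergence is at most $K_0$, where $K_0\ge1$. Then obtaining $\mathsf{FI}\le\varepsilon^2$ requires $\Omega(\sqrt{\beta K_0}/\varepsilon)$ queries in dimension $O(\beta K_0^2/\varepsilon^2)$. If the Hessian of the potential is only bounded below by $-\rho$, the bound rises to $\Omega(\sqrt{\beta K_0}/\varepsilon+\sqrt{\beta\rho}\,K_0/\varepsilon^2)$ in a logarithmically larger dimension. Both bounds hold from an explicitly known warm start and against oracles that return all derivatives. With a complementary upper bound, they show that the $\operatorname{polylog}(1/\varepsilon)$ complexity proposed for log-concave targets by Chewi, Gerber, Lee, and Lu is attainable exactly when the dimension is polylogarithmic.

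**Keywords:** acceleration, Fisher information, log-concave sampling, query lower bound, warm start, weak convexity

## 1 Introduction

How much does log-concavity help a sampler that only has to reach approximate stationarity? Following Balasubramanian et al. (2022), a distribution $\mu$ is called $\varepsilon$-stationary for a target $\pi\propto e^{-V}$ on $\mathbb R^d$ if $\mathsf{FI}(\mu\|\pi)\le\varepsilon^2$. The algorithm queries a $\beta$-smooth potential $V$ and starts from a distribution $\mu_0$ with $\mathsf{KL}(\mu_0\|\pi)\le K_0$.

Without convexity, the dependence on $\varepsilon$ is now understood. Chewi, Gerber, Lee, and Lu (2023), henceforth CGLL, proved a lower bound of $(\beta/\varepsilon^2)^{1-o(1)}$ for $K_0=1$ and left the dependence on $K_0$ open. The lower bound of Zhou and Suzuki (2026) for log-Sobolev targets removes the $o(1)$ for constant $K_0$. Chewi and Wibisono (2026) showed that the proximal sampler needs $\widetilde O(\sqrt d\,\beta K_0/\varepsilon^2)$ queries, and Chen, Chewi, Rakhlin, and Zhang (2026) reduced the dimension factor to $d^{1/3}$.

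These lower bounds hide a well in the potential, so they do not apply to log-concave targets. For such targets, CGLL (Appendix A) sketched an argument that $\operatorname{polylog}(1/\varepsilon)$ queries suffice when the other parameters are polylogarithmic, noting that it does not fit their oracle model. They contrasted this with convex optimization, where finding an $\varepsilon$-stationary point takes $\operatorname{poly}(1/\varepsilon)$ queries (Carmon et al., 2021). In this work, we show that log-concave sampling faces the same polynomial barrier.

**Our contributions.** We begin with informal statements. The first concerns convex potentials.

**Theorem 1 (log-concave lower bound, informal).** *For $K_0\ge1$ and $d\gtrsim\beta K_0^2/\varepsilon^2$, producing an $\varepsilon$-stationary sample from a log-concave target requires $\Omega(\sqrt{\beta K_0}/\varepsilon)$ queries.*

The second quantifies the cost of negative curvature.

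**Theorem 2 (weakly log-concave lower bound, informal).** *For potentials with $-\rho I\preceq\nabla^2V\preceq\beta I$, the number of queries required in high dimension is*
$$\Omega\Big(\frac{\sqrt{\beta K_0}}{\varepsilon}+\frac{\sqrt{\beta\rho}\,K_0}{\varepsilon^2}\Big).$$

Rescaling the earlier constructions to fit this class gives $\Omega(\rho/\varepsilon^2)$, so the second term gains a factor of $K_0\sqrt{\beta/\rho}$. Our last result limits further improvement.

**Theorem 3 (upper bound, informal).** *The task in Theorem 2 reduces to $O(1+\rho K_0/\varepsilon^2)$ strongly log-concave sampling problems in total variation, each with condition number $\kappa\lesssim\min\{\beta K_0/\varepsilon^2,\beta/\rho\}$. For log-concave targets, $\operatorname{poly}(d,\log K_0,\log(\beta K_0/\varepsilon^2))$ queries suffice in the model of CGLL.*

These results have the following consequences.

- **The separation proposed by CGLL is a low-dimensional effect.** For $K_0=1$, the log-concave complexity is $\operatorname{polylog}(1/\varepsilon)$ if and only if $d$ is (Corollary 8). This makes their separation rigorous in the regime they considered. It also removes the contrast with convex optimization, where cutting plane methods likewise give logarithmic rates in low dimension.

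- **The rates are those of accelerated optimization.** With an objective gap $\Delta$ in place of $K_0$, the rate in Theorem 1 is the optimal deterministic rate for finding stationary points of convex functions (Carmon et al., 2021; Kim and Fessler, 2021). The second term in Theorem 2 is, up to logarithms, the accelerated rate for weakly convex functions (Carmon et al., 2018). Our bounds do not follow from the reduction to optimization in CGLL. That reduction certifies only $\|\nabla V\|\lesssim\sqrt{\beta d}$, which a draw from $\mu_0$ already achieves when $K_0\le d$.

- **Warm starts and higher derivatives do not beat $\sqrt\kappa$.** The $\Omega(\min\{\sqrt\kappa,d\})$ lower bound for strongly log-concave sampling of Chewi, de Dios Pont, et al. (2023) uses Gaussian targets. A Gaussian is determined by one second-order query, and the covariance of a known warm start preconditions it. We prove an $\Omega(\min\{\sqrt\kappa,\sqrt d\})$ bound that survives both kinds of help (Corollary 5). To our knowledge, it is the first such bound that is polynomial in $\kappa$. Dogariu (2026) also allows all derivatives, but bounds parallel depth at fixed $\kappa$.

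- **Stronger bounds would rule out full acceleration.** If strongly log-concave sampling takes $\sqrt\kappa$ queries up to subpolynomial factors, then Theorem 3 matches Theorems 1 and 2 up to such factors. We do not prove that such a sampler exists, so for $\rho\ll\beta$ the tightness of our bounds is conditional.

## 2 Notation and setting

**Notation.** We identify measures with their densities. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We set
$$\mathsf{FI}(\mu\|\pi)=\mathbb E_\mu\|\nabla\ln(\mu/\pi)\|^2=4\int\big\|\nabla\sqrt{\mu/\pi}\big\|^2\,d\pi,$$
with the value $+\infty$ if $\sqrt{\mu/\pi}$ does not exist or is not weakly differentiable.

If $V$ is $\beta$-smooth, then $\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\|\pi)+2\beta d$ (Chewi et al., 2022, Lemma 16). Hence finite relative Fisher information implies $\nabla\ln\mu\in L^2(\mu)$, which justifies the integrations by parts below. We also use the Poincaré, log-Sobolev, and Talagrand inequalities for strongly log-concave measures (Bakry et al., 2014).

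**Oracle model.** Throughout, $0\le\rho\le\beta$ and $K_0\ge1$. A target is a probability density $\pi\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $-\rho I\preceq\nabla^2V\preceq\beta I$. As in CGLL, a query at $x$ returns $(V(x),\nabla V(x))$. Samples from some $\mu_0$ with $\mathsf{KL}(\mu_0\|\pi)\le K_0$ are free, and so is computation.

**Definition (query complexity).** Let $\mathscr C_\rho(d,K_0,\varepsilon;\beta)$ be the least $N$ for which some randomized algorithm always makes at most $N$ queries and, for every such pair $(\pi,\mu_0)$, has an output law $\mu$ with $\mathsf{FI}(\mu\|\pi)\le\varepsilon^2$. Define $\mathscr C^*_\rho\le\mathscr C_\rho$ in the same way, with three changes that favor the algorithm:

1. The density $\mu_0$ is given explicitly and satisfies $\mu_0\le e^{K_0}\pi$ pointwise.
2. A query at $x$ returns the germ of $V$ at $x$, which determines all existing derivatives there. Potentials that agree near $x$ give the same answer.
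3. Only the expected number of queries on each instance must be at most $N$.

Dilating space shows that both quantities are unchanged when $\rho$, $\beta$, and $\varepsilon^2$ are multiplied by a common factor. We may therefore fix $\beta$ in the proofs.

## 3 Missing wall construction and the log-concave lower bound

**Theorem 4 (log-concave lower bound).** *For all $d,\varepsilon,\beta$ and every integer $1\le k\le K_0$,*
$$1+\mathscr C_0^*(d,K_0,\varepsilon;\beta)\gtrsim\min\Big\{\frac{\sqrt{\beta k}}{\varepsilon},\sqrt{\frac dk}\Big\}.$$
*In particular, the left side is $\gtrsim\sqrt{\beta K_0}/\varepsilon$ when $d\ge\beta K_0^2/\varepsilon^2$.*

*Proof.* See Appendix A.1. ∎

We describe the idea for $K_0=1$ and constant $\beta$. Take $n$ independent Gaussian coordinates of width $L\asymp1/\varepsilon$. Confine each to the negative half-line by a soft wall of unit thickness, and then remove the wall of one secret coordinate $i$. The result is log-concave, and about half of its mass lies behind the missing wall. The measure with every wall in place is a warm start that does not depend on $i$.

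So far, a single gradient query at $(1,\dots,1)$ reveals $i$. However, a typical sample is close to only about $n/L$ walls. Points that touch many more walls carry negligible mass, so there we may overwrite the potential with a function independent of $i$.

The difficulty is to do this while preserving convexity and dimension-free smoothness. We take a smoothed maximum with a convex statistic $S$ that measures total contact with the walls. Its gradient is large, but the inequality $\|\nabla S\|^2\le2S$ keeps the curvature of the smoothed maximum bounded. With $n\asymp L^2$, each query tests only $O(L)$ walls, so $\Omega(L)$ queries are needed. Taking products gives the dependence on $K_0$.

Masking a function by taking a maximum with another one appears in lower bounds for parallel convex optimization (Bubeck et al., 2019). Attaching hidden pieces to the facets of a convex body appears in Goyal and Rademacher (2009). The passage from small Fisher information to finding a hidden set follows CGLL.

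The same instances give a bound in total variation.

**Corollary 5 (strongly log-concave sampling from a known warm start).** *Let $\kappa$ and $d$ exceed a universal constant. Sampling strongly log-concave targets on $\mathbb R^d$ with condition number at most $\kappa$, to total variation error $2/5$, requires $\Omega(\min\{\sqrt\kappa,\sqrt d\})$ queries in expectation. This holds even if queries return germs and the algorithm knows both the mode and a density $\mu_0\le e\,\pi$.*

*Proof.* See Appendix A.1. ∎

For comparison, $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradient queries suffice from a warm start (Chen, Chewi, Lu, and Zhang, 2026; Yuan et al., 2026).

## 4 Negative curvature and the weakly log-concave lower bound

**Theorem 6 (weakly log-concave lower bound).** *There is a universal constant $C$ such that, if $d\ge C\,\frac{\beta K_0^2}{\varepsilon^2}\ln\big(2+\frac{\rho K_0}{\varepsilon^2}\big)$, then*
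$$1+\mathscr C_\rho^*(d,K_0,\varepsilon;\beta)\gtrsim\frac{\sqrt{\beta K_0}}{\varepsilon}+\frac{\sqrt{\beta\rho}\,K_0}{\varepsilon^2}.$$

*Proof.* See Appendix A.1. ∎

Here we center the Gaussians at distance $aL$ from the walls, so each wall is touched with probability about $p=e^{-a^2/2}/L$. Negative curvature of order $a^2/L^2\asymp\rho$ then opens a second well behind the missing wall. Finding that wall costs $1/p$ queries, and failing to find it costs Fisher information of order $p\sqrt\rho$. Zhou and Suzuki (2026) also create a shifted Gaussian well with a linear ramp and control it with a Hardy inequality. The additional factor $\sqrt{\beta/\rho}$ comes from the masked walls.

At $\rho=\beta$ the bound is $\beta K_0/\varepsilon^2$. In high dimension, this supplies the dependence on $K_0$ that CGLL asked for.

## 5 Upper bounds and the role of the dimension

Let $\mathscr S(d,\kappa,\delta)$ be the worst-case number of first-order queries needed to sample within total variation $\delta$ from any density proportional to $e^{-U}$, where $I\preceq\nabla^2U\preceq\kappa I$ and $\nabla U(0)=0$.

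**Theorem 7 (reduction to strongly log-concave sampling).** *Suppose that $\tau:=\beta K_0/\varepsilon^2\ge1$. For a universal constant $C$, with $\kappa=C\min\{\tau,\beta/\rho\}$ and $\delta=(CdK_0\tau)^{-8}$,*
$$\mathscr C_\rho(d,K_0,\varepsilon;\beta)\lesssim\Big(1+\frac{\rho K_0}{\varepsilon^2}\Big)\Big(\mathscr S(d,\kappa,\delta)+\min\{\sqrt\kappa,d\}\ln\frac1\delta\Big).$$

*Proof.* See Appendix B. ∎

The outer loop is the proximal sampler (Lee et al., 2021), analyzed as in Chewi and Wibisono (2026). Their reduction treats $\rho=\beta$ and uses Rényi bounds for both the inner sampler and the initialization. Ours uses only total variation and KL bounds, and it has a fixed query budget.

The product $(1+\rho K_0/\varepsilon^2)\sqrt\kappa$ has the same order as the lower bound in Theorem 6. This proves the conditional tightness stated in the introduction.

Two known bounds give unconditional consequences. First, Guo et al. (2026), building on OpenAI (2026), prove $\mathscr S\le C_\gamma\,\kappa\,(d+\kappa+1/\delta)^\gamma$ for every $\gamma>0$. Hence Theorem 6 is tight up to a factor $(dK_0\tau)^{o(1)}$ whenever $\rho/\beta$ is a positive constant. Second, rounding followed by hit-and-run gives $\mathscr S\le\operatorname{poly}(d,\ln(\kappa/\delta))$ (Lovász and Vempala, 2006). Combining this with Theorems 4 and 7 yields the following.

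**Corollary 8 (the dimension threshold).** *For all $d\ge1$ and $\varepsilon\le1/2$,*
$$\min\{\sqrt d,1/\varepsilon\}\lesssim1+\mathscr C_0(d,1,\varepsilon;1)\le\operatorname{poly}(d,\ln(1/\varepsilon)).$$
*Thus, for $d=d(\varepsilon)$ and $\varepsilon\to0$, the complexity is $\operatorname{polylog}(1/\varepsilon)$ if and only if $d$ is. It is $\varepsilon^{-o(1)}$ if and only if $d$ is.*

## 6 Conclusion

In high dimension, reaching stationarity in sampling costs at least the rate of accelerated optimization, for convex and weakly convex potentials alike. The hardness persists with a known warm start and with derivatives of every order.

Two questions are left open here. The first is an unconditional matching upper bound for $\rho\ll\beta$. The second is the exact complexity in intermediate dimension. For example, we do not know whether the lower bound in Corollary 8 can be raised to $\min\{d,1/\varepsilon\}$.

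## Appendix A. Proofs of the lower bounds

### A.1 Proofs of Theorems 4 and 6 and Corollary 5

Fix a $C^\infty$ function $w$ that vanishes on $(-\infty,0]$ and whose second derivative is a probability density on $[0,2]$, symmetric about $1$ and bounded by $1$. Then
$$0\le w'\le1,\qquad (w')^2\le2w,\qquad (t-1)_+\le w(t)\le t_+,\qquad w(t)=t-1\ \text{ for }t\ge2.$$
The second inequality follows by integrating $2w'w''\le2w'$. Put $s(t)=w(t+2)$. Then $s\ge w$, $s'\ge w'$, $(s')^2\le2s$, and $s(t)=t+1$ for $t\ge0$.

Let $L_0$ be a sufficiently large universal constant. Call $(a,L)$ *admissible* if $a\in\{0\}\cup[1,\infty)$, $L\ge L_0$, and $\sigma:=a/L\le1/2$. Set
$$p=\frac{e^{-a^2/2}}{L},\qquad\lambda=\frac{\max\{a,1\}\,e^{-a^2/2}}{L^2},\qquad T=(a+4)L,\qquad m=4T,\qquad n=\Big\lfloor\frac m{1000p}\Big\rfloor.$$
Note that $\lambda\le L^{-2}$ and $n/m\asymp1/p\ge L_0$. Define
$$q(t)=\frac{(t+aL)^2}{2L^2},\qquad v(t)=2w(\sigma t).$$
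When $a=0$, we have $v=0$. For $x\in\mathbb R^n$ and $1\le i\le n$, let
$$S(x)=\sum_js(x_j),\qquad A_0(x)=\sum_jw(x_j),\qquad A_i(x)=\sum_{j\ne i}w(x_j)-v(x_i).$$
Thus $A_0$ has all $n$ walls, while $A_i$ lacks the $i$-th. For $0\le i\le n$, the potentials are
$$V_i(x)=\sum_jq(x_j)+A_i(x)+R_i(x),\qquad R_i=m\,w(\zeta_i),\qquad\zeta_i=\frac{2S-A_i}{m}-2.\tag{1}$$
We call $R_i$ the mask. Finally, let $\pi_i\propto e^{-V_i}$, and for $i\ge1$ let
$$H_i=\{x:x_i\ge0,\ S(x)\le4m\}.$$

**Lemma 9 (properties of the construction).** *There is a universal $c_0>0$ such that the following hold for all admissible $(a,L)$ and $1\le i\le n$.*

- **(P.1)** *(curvature) $(L^{-2}-2\sigma^2)I\preceq\nabla^2V_i\preceq75I$, and the same holds for $V_0$. For fixed $x_i$, the function $V_i$ is $L^{-2}$-strongly convex in the other coordinates.*
- **(P.2)** *(a query tests few walls) $V_i=V_0$ outside the closed set $H_i$. Every point belongs to at most $4m$ of the sets $H_1,\dots,H_n$.*
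- **(P.3)** *(warm start and hidden mass) $\pi_0\le e\,\pi_i$ and $\pi_i(H_i\cap\{x_i\le T\})\ge1/16$. If $a=0$, this mass is at least $0.49$.*
- **(P.4)** *(stationary laws find the hidden mass) If $\mathsf{FI}(\mu\|\pi_i)\le c_0\lambda$, then $\mu(H_i)\ge1/36$.*

We prove the lemma in Appendices A.2–A.4. First we deduce the main results.

Let $1\le k\le K_0$ be an integer and let $d\ge kn$. Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^k\in\mathbb R^n$ and a remainder $x'$. For $\mathbf i\in\{1,\dots,n\}^k$, consider the potential
$$\sum_{\ell=1}^kV_{i_\ell}(x^\ell)+\tfrac12\|x'\|^2,\tag{2}$$
and call its target $\pi_{\mathbf i}$. The initialization $\mu_0=\pi_0^{\otimes k}\otimes\mathcal N(0,I)$ does not depend on $\mathbf i$. By (P.3), it satisfies $\mu_0\le e^{K_0}\pi_{\mathbf i}$.

**Lemma 10 (cost of the search).** *Suppose that, on each instance (2), an algorithm makes at most $N$ germ queries in expectation and returns $X$ with $\frac1k\sum_\ell\mathbb P(X^\ell\in H_{i_\ell})\ge\frac1{72}$. Then $N\gtrsim1/p$.*

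*Proof.* Draw $\mathbf i$ uniformly and put $M=\lfloor n/(1200m)\rfloor-1\asymp1/p$. Fix $\ell$. Condition on the other indices and on the randomness of the algorithm, including its samples from $\mu_0$.

Run the algorithm for at most $M$ queries on the potential obtained from (2) by putting $V_0$ in block $\ell$. The queries and the output, if there is one, form at most $M+1$ points that do not depend on $i_\ell$. By (P.2), the probability that one of them has its $\ell$-th block in $H_{i_\ell}$ is at most $4m(M+1)/n\le1/300$.

Outside this event, induction on the queries shows that the true run receives the same answers. It therefore either makes more than $M$ queries or returns $X^\ell\notin H_{i_\ell}$. Removing the conditioning and using Markov's inequality,
$$\mathbb P(X^\ell\in H_{i_\ell})\le\frac1{300}+\frac NM.$$
Averaging over $\ell$ gives $N\ge M/100$. ∎

**Lemma 11 (from Fisher information to search).** *If $d\ge kn$, $2\sigma^2\le\rho\le75$, and $\varepsilon^2\le c_0k\lambda/2$, then $\mathscr C^*_\rho(d,K_0,\varepsilon;75)\gtrsim1/p$.*

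*Proof.* By (P.1), the instances (2) belong to the class. Let $\mu$ be the output law of a valid algorithm on $\pi_{\mathbf i}$, with block marginals $\mu^\ell$. Since the target is a product,
$$\nabla\ln(\mu^\ell/\pi_{i_\ell})(x^\ell)=\mathbb E_\mu\big[\nabla_{x^\ell}\ln(\mu/\pi_{\mathbf i})\,\big|\,x^\ell\big].$$
Jensen's inequality gives the usual superadditivity (compare Carlen, 1991):
$$\sum_\ell\mathsf{FI}(\mu^\ell\|\pi_{i_\ell})\le\mathsf{FI}(\mu\|\pi_{\mathbf i})\le c_0k\lambda/2.$$
At least half of the blocks therefore satisfy the hypothesis of (P.4), and Lemma 10 applies. ∎

*Proof of Theorem 4.* Rescale so that $\beta=75$. Take $a=0$ and $L=c\min\{\sqrt k/\varepsilon,\sqrt{d/k}\}$, where $c^2=\min\{1,c_0/2\}$. If $L<L_0$, the claim is trivial. Otherwise $\sigma=0$, $\lambda=L^{-2}$, and $n\le L^2$. Lemma 11 gives a lower bound of order $1/p=L$. ∎

*Proof of Corollary 5.* Take $a=0$, $k=1$, and $L=\min\{\sqrt{\kappa/75},\sqrt d\}$. By (P.1), the condition number is at most $\kappa$.

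The minimizer of $V_0$ is invariant under permutations of the coordinates, so it lies in all of the sets $H_i$ or in none. Since $n>4m$, it lies in none. By (P.2) and convexity, it is the common minimizer of all the $V_i$, so knowing the mode gives no information about $i$.

By (P.3), an output law within total variation $2/5$ of the target gives $H_i$ mass at least $0.09$. Lemma 10 now gives $N\gtrsim L$. ∎

*Proof of Theorem 6.* Rescale so that $\beta=75$, and take $k=\lfloor K_0\rfloor$. Theorem 4 supplies the first term. For the second, put
$$\lambda_*=\frac{2\varepsilon^2}{c_0k},\qquad\sigma=\frac{\sqrt{\rho/75}}{L_0}.$$
The two terms in the theorem have orders $\lambda_*^{-1/2}$ and $\sigma/\lambda_*$. If $\sigma^2/\lambda_*<\sqrt e$, the second is at most a constant times the first, and we are done.

Otherwise, choose $a\ge1$ with $ae^{a^2/2}=\sigma^2/\lambda_*$ and set $L=a/\sigma$. This pair is admissible, $2\sigma^2\le\rho$, and
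$$\lambda=\lambda_*,\qquad\frac1p=\frac\sigma{\lambda_*},\qquad n\lesssim\frac{aL}p=\frac{a^2}{\lambda_*}\le\frac2{\lambda_*}\ln\frac{\sigma^2}{\lambda_*}.$$
The hypothesis on $d$ thus ensures $d\ge kn$, and Lemma 11 completes the proof. ∎

### A.2 Proofs of Properties (P.1) and (P.2)

Since $\sigma\le1/2$, we have $0\le v\le s$, $0\le v'\le s'$, and $0\le v''\le2\sigma^2$. Also, $A_i\le A_0\le S$.

*Proof of (P.1).* Let $\theta=w'(\zeta_i)\in[0,1]$ and $g=2\nabla S-\nabla A_i$. Differentiating (1) gives $\nabla R_i=\theta g$ and
$$\nabla^2V_i=L^{-2}I+(1-\theta)\nabla^2A_i+2\theta\,\nabla^2S+\frac{w''(\zeta_i)}m\,gg^{\mathsf T}.$$
The matrices $\nabla^2S$ and $\nabla^2A_i$ are diagonal with entries in $[0,1]$, except that for $i\ge1$ the $i$-th entry of $\nabla^2A_i$ lies in $[-2\sigma^2,0]$. The last term is positive semidefinite. This proves both lower bounds.

Every coordinate of $g$ satisfies $0\le g_j\le3s'(x_j)$, so $\|g\|^2\le18S$. If $w''(\zeta_i)\ne0$, then $\zeta_i<2$, and hence $S\le2S-A_i<4m$. The last term therefore has norm at most $72$, which gives $\nabla^2V_i\preceq(1+2+72)I$. ∎

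For later use, the same calculation shows that
$$0\le\partial_iR_i\le3\cdot\mathbf 1\{\zeta_i>0\}.\tag{3}$$

*Proof of (P.2).* If $x_i<0$, then $A_i=A_0$, so $V_i=V_0$. If $S>4m$, then $\zeta_i$ and $\zeta_0$ both exceed $2$, and
$$A_i+R_i=2S-3m=A_0+R_0.$$
This proves the first claim. Each nonnegative coordinate contributes at least $1$ to $S$, so a point with $S\le4m$ has at most $4m$ such coordinates. ∎

### A.3 Proof of Property (P.3)

Fix $i\ge1$ and write $x=(t,y)$, where $t=x_i$ and $y\in\mathbb R^{n-1}$. Put $u=q-v$. Define the probability measures $\nu\propto e^{-u}$ and $\nu_0\propto e^{-q-w}$ on $\mathbb R$, and let $\Pi=\nu_0^{\otimes(n-1)}$. Then
$$\pi_i(t,y)\propto\nu(t)\,\Pi(y)\,e^{-R_i(t,y)}.\tag{4}$$
The identity $q(t)-2\sigma t=q(-t)$ and the bounds on $w$ give
$$q(-|t|)\le u(t)\le q(-|t|)+2,\tag{5}$$
with equality on the left if $t\le0$ or $a=0$.

**Lemma 12 (the mask is rarely active).** *Let $G=\{y:\sum_js(y_j)\le m/2\}$ and $\eta=e^{-2L}$. Then $\Pi(G^c)\le\eta$. If $t\le T$ and $y\in G$, then $S\le m$, $\zeta_i\le0$, and $R_i=0$.*

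*Proof.* The normalizing constant of $\nu_0$ is at least $\int_{-\infty}^0e^{-q}\ge L$. For $r\ge-2$, we have $q(r)\ge a^2/2+\sigma r\ge a^2/2-1$ and $w(r)\ge r-1$. Hence $\nu_0(r)\le p\,e^{2-r}$ on this range. Since $s(r)\le(r+2)_+$,
$$\int e^{s/2}\,d\nu_0\le1+p\int_{-2}^\infty e^{3-r/2}\,dr=1+2e^4p\le e^{110p}.$$
By Chernoff's bound, $\Pi(G^c)\le e^{110np-m/4}\le e^{-m/8}\le\eta$.

If $t\le T$, then $s(t)\le T+1\le m/3$. For $y\in G$, it follows that $S\le m$ and
$$2S-A_i\le2\sum_js(y_j)+3s(t)\le2m.\qquad∎$$

*Proof of (P.3).* For fixed $S$, the map $A\mapsto A+m\,w((2S-A)/m-2)$ is nondecreasing because $w'\le1$. Thus $V_i\le V_0$, and
$$\frac{\pi_0}{\pi_i}\le\frac{\int e^{-V_i}}{\int e^{-V_0}}.$$
Bound the numerator using $R_i\ge0$. In the denominator, integrate only over $(-\infty,0]\times G$, where $V_0=V_i$ and $R_i=0$. By (5), $\nu((-\infty,0])\ge1/2$. The ratio is therefore at most $2/(1-\eta)\le e$.

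By Lemma 12, the set $[0,T]\times G$ lies in $H_i$. On this set $R_i=0$, so (4) gives $\pi_i\ge\nu\otimes\Pi$ there. Its mass is thus at least $(1-\eta)\,\nu([0,T])$. With $\Phi$ the standard normal distribution function, (5) yields
$$\nu([0,T])\ge e^{-2}\,\frac{\Phi(a)-\Phi(-4)}{2\Phi(a)}\ge0.499\,e^{-2},$$
and the factor $e^{-2}$ is absent when $a=0$. Since $\eta\le0.01$, both mass bounds follow. ∎

### A.4 Proof of Property (P.4)

For $a=0$, let $\Omega=\mathbb R^n$. For $a\ge1$, let $\Omega=\{x_i\le T\}$. We prove a Poincaré inequality on $\Omega$, and then show that stationary laws give $\Omega$ substantial mass.

We use the weighted Hardy inequality of Muckenhoupt (1972). For a positive weight $\phi$ and $0<b\le\infty$,
$$\int_0^b(f-f(0))^2\phi\le4\Big(\sup_{0<r<b}\int_r^b\phi\int_0^r\frac1\phi\Big)\int_0^b(f')^2\phi.\tag{6}$$

**Lemma 13 (Poincaré inequality on $\Omega$).** *The measure $\pi_i(\cdot\mid\Omega)$ has Poincaré constant $O(1/\lambda)$.*

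*Proof.* For $a=0$, this follows from $L^{-2}$-strong convexity. For $a\ge1$, we use a two-scale decomposition in the style of Grunewald et al. (2009).

*The marginal of $t$.* For $t\le T$, Lemma 12 gives $\int e^{-R_i(t,y)}\,\Pi(dy)\in[1-\eta,1]$. By (4) and (5), the marginal density of $t/L$ on $(-\infty,a+4]$ is proportional, up to factors bounded above and below by universal constants, to $\phi(r)=e^{-(|r|-a)^2/2}$. We have
$$\int_0^a\frac1\phi=\int_0^ae^{z^2/2}\,dz\le\int_0^ae^{az/2}\,dz\le\frac2a\,e^{a^2/2}.$$
For $z>0$, the Gaussian tail bound gives
$$\int_{a+z}^\infty\phi\int_a^{a+z}\frac1\phi\le\frac{e^{-z^2/2}}z\cdot ze^{z^2/2}=1.$$
The supremum in (6) is therefore at most $1+2\sqrt{2\pi}\,e^{a^2/2}/a$. Apply (6) on both sides of $0$, and bound the variance of $f$ by the mean of $(f-f(0))^2$. After rescaling, the marginal of $t$ has Poincaré constant
$$C_{\rm marg}\lesssim L^2e^{a^2/2}/a=1/\lambda.$$

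*The conditionals.* Write $\mathbb E_t$, $\operatorname{var}_t$, and $\operatorname{cov}_t$ for moments under $\pi_i$ given $t\le T$. By (P.1), $\operatorname{var}_tf\le L^2\,\mathbb E_t\|\nabla_yf\|^2$. The conditional probability of $G^c$ is at most $\eta/(1-\eta)\le2\eta$. Hence (3) and Lemma 12 give $\operatorname{var}_t(\partial_tR_i)\le18\eta$.

*Combining the two.* Let $f\in C_c^\infty(\mathbb R^n)$ and $F(t)=\mathbb E_tf$. Differentiating the conditional density in (4) gives
$$F'(t)=\mathbb E_t\partial_tf-\operatorname{cov}_t(f,\partial_tR_i).$$
By Cauchy–Schwarz and $18\eta L^2\le1$,
$$F'(t)^2\le2\,\mathbb E_t(\partial_tf)^2+36\eta L^2\,\mathbb E_t\|\nabla_yf\|^2\le2\,\mathbb E_t\|\nabla f\|^2.$$
The law of total variance now bounds the Poincaré constant by $L^2+2C_{\rm marg}\lesssim1/\lambda$. The inequality extends to all $f\in H^1(\pi_i)$ by density. ∎

**Lemma 14 (mass of $\Omega$).** *If $\mathsf{FI}(\mu\|\pi_i)\le L^{-2}$, then $\mu(\Omega)\ge1/2$.*

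*Proof.* We may assume $a\ge1$. Let $\chi$ be $0$ on $(-\infty,T-L]$, equal to $1$ on $[T,\infty)$, and linear in between. For $t\ge T-L$ we have $\sigma t\ge2$, so (3) gives
$$\partial_iV_i\ge u'(t)=(t-aL)/L^2.$$
This is nonnegative, and it is at least $4/L$ for $t\ge T$. Integrating by parts,
$$\frac4L\,\mu(\Omega^c)\le\mathbb E_\mu[\chi(x_i)\,\partial_iV_i]=\mathbb E_\mu\Big[\chi(x_i)\,\partial_i\ln\frac\mu{\pi_i}\Big]+\mathbb E_\mu\chi'(x_i)\le\frac2L.\qquad∎$$

*Proof of (P.4).* Let $f=\sqrt{\mu/\pi_i}$, and let $\bar f$ be its mean under $\pi_i(\cdot\mid\Omega)$. By Lemma 13,
$$D^2:=\int_\Omega(f-\bar f)^2\,d\pi_i\lesssim\mathsf{FI}(\mu\|\pi_i)/\lambda\le c_0.$$
Choose $c_0\le1$ small enough that $D\le1/200$. Lemma 14 and the triangle inequality in $L^2(\pi_i)$ give $2^{-1/2}\le\sqrt{\mu(\Omega)}\le\bar f+D$. Using the triangle inequality again, together with (P.3),
$$\sqrt{\mu(H_i)}\ge\bar f\sqrt{\pi_i(H_i\cap\Omega)}-D\ge\frac{2^{-1/2}-D}4-D\ge\frac16.\qquad∎$$

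## Appendix B. Proof of the upper bound

Take $\beta=1$, so that $\tau=K_0/\varepsilon^2$. We construct an algorithm whose output has relative Fisher information $O(K_0/\tau)$. Dividing $\varepsilon$ by a constant then gives Theorem 7.

Fisher information is unbounded, so rare failures of the inner sampler cannot be ignored. The next two lemmas control them.

### B.1 Auxiliary lemmas

For $t>0$, define
$$\Delta_t(x)=\sup_z\Big\{V(x)-V(z)-\frac{\|x-z\|^2}{2t}\Big\}.$$

**Lemma 15 (the KL divergence bounds the available descent).** *We have $\mathbb E_\pi e^{\Delta_t}\le(1+t)^{d/2}$. If $X\sim\mu$ and $\mathsf{KL}(\mu\|\pi)\le K_0$, then for every event $\mathcal E$,*
$$\mathbb E[\Delta_t(X)\mathbf 1_{\mathcal E}]\le K_0+1+\tfrac d2\ln(1+t)\,\mathbb P(\mathcal E),\qquad\mathbb E\|\nabla V(X)\|^2\lesssim K_0+d.$$

*Proof.* If $\nabla^2F\preceq bI$, integrating the quadratic upper bound for $F$ at any point $z$ gives $e^{-F(z)}\le(b/2\pi)^{d/2}\int e^{-F}$. Apply this to $F=V+\|x-\cdot\|^2/(2t)$ with $b=1+1/t$, and take the supremum over $z$:
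$$e^{\Delta_t(x)-V(x)}\le\Big(\frac{1+1/t}{2\pi}\Big)^{d/2}\int e^{-V(z)-\|x-z\|^2/(2t)}\,dz.$$
Integrating in $x$ proves the first claim.

With $D=\frac d2\ln(1+t)$, it follows that $\mathbb E_\pi e^{(\Delta_t-D)_+}\le2$. The Donsker–Varadhan inequality gives $\mathbb E_\mu(\Delta_t-D)_+\le K_0+\ln2$, which implies the second claim. For the third, the choice $z=x-\nabla V(x)/2$ shows that $\Delta_1\ge\|\nabla V\|^2/4$. ∎

**Lemma 16 (smoothing an approximate sample).** *Let $X\sim\mu$, and suppose that $\widehat X=X$ outside an event $\mathcal E$. Let $\xi\sim\mathcal N(0,I)$ be independent of $(X,\widehat X,\mathbf 1_{\mathcal E})$. The law $\widehat\mu$ of $\widehat X+\sqrt t\,\xi$ satisfies*
$$\mathsf{FI}(\widehat\mu\|\pi)\lesssim\mathsf{FI}(\mu\|\pi)+td+\frac dt\sqrt{\mathbb P(\mathcal E)}+\mathbb E\big[\|\nabla V(\widehat X)\|^2\mathbf 1_{\mathcal E}\big].$$

*Proof.* Assume that the right side is finite. Let $Y=X+\sqrt t\,\xi$ and $\widehat Y=\widehat X+\sqrt t\,\xi$, and let $\psi,\widehat\psi$ be the gradients of their log-densities. Then $\psi(Y)=-\mathbb E[\xi\mid Y]/\sqrt t$, and similarly for $\widehat\psi$. We must bound $\mathbb E\|\widehat\psi(\widehat Y)+\nabla V(\widehat Y)\|^2$.

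On $\mathcal E$, the inequalities of Jensen and Cauchy–Schwarz give $\mathbb E[\|\widehat\psi(\widehat Y)\|^2\mathbf 1_{\mathcal E}]\lesssim(d/t)\sqrt{\mathbb P(\mathcal E)}$. Also, $\|\nabla V(\widehat Y)\|\le\|\nabla V(\widehat X)\|+\sqrt t\,\|\xi\|$. This bounds the contribution of $\mathcal E$.

On $\mathcal E^c$ we have $\widehat Y=Y$. Since $\psi(Y)=\mathbb E[\nabla\ln\mu(X)\mid Y]$, Jensen's inequality and smoothness give
$$\mathbb E\|\psi(Y)+\nabla V(Y)\|^2\le2\,\mathsf{FI}(\mu\|\pi)+2td.$$

It remains to compare $\psi$ and $\widehat\psi$ on $\mathcal E^c$. Let $\psi_0(y)$ and $\psi_1(y)$ be the conditional means of $-\xi/\sqrt t$ given $Y=y$ and, respectively, $\mathcal E^c$ or $\mathcal E$. With $b(y)=\mathbb P(\mathcal E\mid Y=y)$, we have $\psi=(1-b)\psi_0+b\psi_1$. Evaluating all functions at $Y$,
$$\begin{aligned}\mathbb E[\|\psi-\psi_0\|^2\mathbf 1_{\mathcal E^c}]&=\mathbb E[(1-b)b^2\|\psi_1-\psi_0\|^2]\\&\le2\,\mathbb E[b\|\psi_1\|^2]+2\,\mathbb E[b(1-b)\|\psi_0\|^2]\\&\le\frac2t\,\mathbb E[\|\xi\|^2(\mathbf 1_{\mathcal E}+b)]\lesssim\frac dt\sqrt{\mathbb P(\mathcal E)}.\end{aligned}$$
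The last step uses $\mathbb Eb^2\le\mathbb P(\mathcal E)$. The same estimate holds for $\widehat\psi$ with the same function $\psi_0$, because $\widehat Y=Y$ on $\mathcal E^c$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 7

Set
$$h=\min\Big\{\tau,\frac1{2\rho}\Big\},\qquad J=\lceil\tau/h\rceil,\qquad B=2dK_0\tau,\qquad\delta=B^{-8}.$$
Then $h\ge1/2$, $\tau\le Jh\le2\tau$, and $J\lesssim1+\rho\tau$. The function $V_y=V+\|\cdot-y\|^2/(2h)$ is $1/(2h)$-strongly convex and $(1+1/h)$-smooth, so its condition number is at most $\kappa=2h+2$. Let $\pi^y\propto e^{-V_y}$.

**Step 1: the ideal chain.** Start from $X_0\sim\mu_0$. Draw $Y_j\sim\mathcal N(X_j,hI)$ and then $X_{j+1}\sim\pi^{Y_j}$. Let $\mu_j$ be the law of $X_j$, let $\mu_j^y$ be its conditional law given $Y_j=y$, and let $\gamma=\mathcal N(0,hI)$.

Put $r=(\mu_j*\gamma)/(\pi*\gamma)$. Then $h\nabla\ln r(y)$ is the difference between the means of $\mu_j^y$ and $\pi^y$. By Talagrand's inequality, its squared norm is at most $4h\,\mathsf{KL}(\mu_j^y\|\pi^y)$. Moreover, $\mu_{j+1}/\pi=r*\gamma$. Cauchy–Schwarz, followed by the chain rule and data processing for the KL divergence, gives
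$$\begin{aligned}\mathsf{FI}(\mu_{j+1}\|\pi)\le\mathsf{FI}(\mu_j*\gamma\,\|\,\pi*\gamma)&\le\frac4h\,\mathbb E\,\mathsf{KL}(\mu_j^{Y_j}\|\pi^{Y_j})\\&\le\frac4h\big(\mathsf{KL}(\mu_j\|\pi)-\mathsf{KL}(\mu_{j+1}\|\pi)\big).\end{aligned}$$
Let $X$ be a uniformly chosen iterate among $X_1,\dots,X_J$. By convexity of the Fisher information, its law $\mu$ satisfies $\mathsf{FI}(\mu\|\pi)\le4K_0/\tau$. Also, $\mathsf{KL}(\mu_j\|\pi)\le K_0$ for all $j$. Lemma 15 and smoothness therefore give
$$\mathbb E\|\nabla V(X)\|^2\lesssim B,\qquad\mathbb E\|\nabla V(Y_j)\|^2\lesssim B.\tag{7}$$

**Step 2: the implemented chain.** Given $y$, we can compute a point $\mathsf P(y)$ with
$$\|\nabla V_y(\mathsf P(y))\|\le\delta\,\|\nabla V(y)\|\tag{8}$$
using $O(\min\{\sqrt\kappa,d\}\ln(\kappa/\delta))$ queries. To do so, use either accelerated gradient descent or the center of gravity method on the ball of radius $2h\|\nabla V(y)\|$ around $y$ (Bubeck, 2015, Theorems 3.18 and 2.1).

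Let $g=\nabla V_y(\mathsf P(y))$. The potential $V_y-\langle g,\cdot\rangle$ has the known minimizer $\mathsf P(y)$. We can thus sample its distribution to total variation error $\delta$ with $\mathscr S(d,\kappa,\delta)$ queries. By the log-Sobolev and Pinsker inequalities, that distribution is within $\sqrt h\,\|g\|$ of $\pi^y$.

Replace each draw from $\pi^y$ in Step 1 by this procedure, and call the selected iterate $X'$. Couple the two chains maximally at each step until they first differ. By (7),
$$\mathbb P(X'\ne X)\le\sum_{j<J}\delta\big(1+\sqrt h\,\mathbb E\|\nabla V(Y_j)\|\big)\lesssim B^{-6}.\tag{9}$$

**Step 3: a fallback point.** Let $z_0=X_0$ and $z_{j+1}=\mathsf P(z_j)$. Let $Z$ be the point among $z_1,\dots,z_J$ at which $\|\nabla V\|$ is smallest. Write $r_j=\|z_{j+1}-z_j\|$ and $g_j=\nabla V_{z_j}(z_{j+1})$.

Since $V_{z_j}$ is $3$-smooth, (8) gives $\|g_j\|\le\delta(\|g_j\|+3r_j)$. Hence $\|g_j\|\le6\delta r_j\le r_j/(4h)$. It follows that $\|\nabla V(z_{j+1})\|\le2r_j/h$ and, by strong convexity,
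$$V(z_j)\ge V_{z_j}(z_{j+1})-\|g_j\|\,r_j+\frac{r_j^2}{4h}\ge V(z_{j+1})+\frac{r_j^2}{2h}.$$
Let $\Sigma=\sum_{j<J}r_j^2$. Since $\|z_J-z_0\|^2\le J\Sigma$ and $Jh\le2\tau$, we get $\Delta_{4\tau}(X_0)\ge\Sigma/(4h)$. Therefore
$$\|\nabla V(Z)\|^2\le\frac{4\Sigma}{Jh^2}\le\frac{16\,\Delta_{4\tau}(X_0)}\tau.$$
By Lemma 15, every event $\mathcal E$ satisfies
$$\mathbb E[\|\nabla V(Z)\|^2\mathbf 1_{\mathcal E}]\lesssim K_0/\tau+d\,\mathbb P(\mathcal E).\tag{10}$$

**Step 4: the output.** Set $\widehat X=X'$ if $\|\nabla V(X')\|^2\le B^5$, and $\widehat X=Z$ otherwise. Return $\widehat X+\sqrt t\,\xi$, where $t=1/(d\tau)$ and $\xi$ is a fresh standard Gaussian.

We have $\widehat X=X$ outside the event
$$\mathcal E=\{X'\ne X\}\cup\{\|\nabla V(X)\|^2>B^5\}.$$
By (7) and (9), $\mathbb P(\mathcal E)\lesssim B^{-4}$. On $\mathcal E$, either $\widehat X=Z$, or else $X'\ne X$ and $\|\nabla V(\widehat X)\|^2\le B^5$. Thus (9) and (10) give
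$$\mathbb E[\|\nabla V(\widehat X)\|^2\mathbf 1_{\mathcal E}]\lesssim B^{-1}+K_0/\tau+dB^{-4}\lesssim K_0/\tau.$$
Finally, $td=1/\tau$ and $(d/t)\sqrt{\mathbb P(\mathcal E)}\lesssim d^2\tau B^{-2}\le1/\tau$. By Lemma 16, the output has relative Fisher information $O(K_0/\tau)$.

The algorithm uses $J$ calls to the sampler, $2J$ evaluations of $\mathsf P$, and $O(J)$ further queries, which is the claimed budget. ∎
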